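# Optimal Interactive Refinement of the Babai Point in Two Dimensions: A Cusp and a Square-Root Law at the Hexagonal Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes each observe one coordinate of a point and must agree on the nearest point of a planar lattice. We use the model of Vaishampayan and Bollauf: the basis is reduced and upper triangular, the Babai point is already known, a single observation is uniform on the Babai cell, and rate is transcript entropy. We bound the least rate over all deterministic protocols, with any number of rounds. The hexagonal lattice is the most expensive lattice for the known zero-error protocol, but we prove that it is not the most expensive for optimal protocols. When the angle between its basis vectors is increased by a small amount $t$, the least zero-error rate rises by $\Theta(t\log(1/t))$. We also determine how the error probability vanishes. At $\gamma$ bits below the zero-error rate, as $\gamma\to0$, the least error probability is $\gamma^{2+o(1)}$ for every non-rectangular lattice and $(1+o(1))\gamma^2/32$ for the hexagonal lattice.

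## I. Introduction

Let $\Lambda\subset\mathbb R^2$ be a lattice, and suppose that the two coordinates of a vector are observed at different nodes. The nodes exchange messages until both can name the lattice point nearest to the vector. They may first find the Babai point [3], which confines the vector to a rectangle, and then correct this estimate. This paper concerns the least possible cost of the correction.

Vaishampayan and Bollauf [1], [2] showed that a bit-exchange protocol makes the correction without error at a finite average rate. The rate of their protocol is largest, 2.42 bits, for the hexagonal lattice $A_2$, and they took this as evidence that better lattices need more communication. They also found the tradeoff between rate and error probability for a single-round protocol. Two questions remain. Is $A_2$ still the most expensive lattice when the protocol is optimized? What is the tradeoff when the number of rounds is unrestricted?

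The closest converse is due to Vaishampayan [4], who used majorization and self-similarity to show that four bits are necessary for comparing two independent uniform variables without error. This treats one corner of the Babai cell in isolation. It does not settle the lattice problem, because a protocol can work on all four corners at once.

For finite alphabets, Dagan, Filmus, Hatami and Li [6] showed that an error probability $p$ lowers a nonzero information complexity by between $\Omega(p\log(1/p))$ and $O(\sqrt p\log(1/p))$. They knew no example that exceeds the smaller order. Our inputs are continuous and our protocols deterministic, so our results do not decide their question.

Our contributions, all for the model specified in Secs. II and III, are the following.

- The least zero-error rate of every lattice is expressed through one function of one variable (Theorem 1).
- This function has a cusp of order $\epsilon\log(1/\epsilon)$, where $\epsilon$ measures the departure of the Voronoi cell from symmetry about the coordinate axes (Theorem 2). Among lattices whose two basis vectors have equal length, $A_2$ is therefore a strict local *minimum* of the rate. We give explicit lattices that cost more (Corollary 1).
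- For every non-rectangular lattice, a small error probability $p$ saves between $\Omega(\sqrt p)$ and $O(\sqrt p\log(1/p))$ bits (Theorem 3). For $A_2$ it saves $\sqrt{32p}+O(p\log(1/p))$ bits (Theorem 4).

The converses in Theorems 2 and 4 compare the size of a protocol cell with its mean logarithmic distance from the decision boundary. Li and El Gamal [5] used a related quantity, the erosion entropy, to analyze dyadic partitions. Here the comparison is sharp and applies to arbitrary product sets.

Secs. II and III contain preliminaries and the model. Sec. IV reduces the zero-error problem to one parameter, and Sec. V establishes the cusp. Protocols with error are treated in Sec. VI. Numerical results are in Sec. VII and conclusions in Sec. VIII.

## II. Mathematical Preliminaries

We write $\log$ for the base-2 logarithm, $h$ for the binary entropy in bits, and $|A|$ for Lebesgue measure. The function
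$$K(a,c)=(a+c)\ln(a+c)-a\ln a-c\ln c,\qquad a,c\ge0,$$
is homogeneous of degree one and nondecreasing in each argument.

### A. Protocols

The inputs of the two nodes are independent. Each message is a measurable, countably valued function of the sender's input and the earlier messages. The protocol halts almost surely, and its transcript $W$ determines the output. The inputs that give one transcript form a product set, called a *cell*. Its factors need not be intervals. We ignore null sets.

As in [1], [4], the *rate* is $H(W)$. By the chain rule, a binary message contributes at most the probability that it is sent. The next lemma is the bit exchange of [1], with medians in place of midpoints.

**Lemma 1.** *Suppose the nodes hold independent real variables $Z$ and $Y$, and $Y$ has no atoms. They can decide whether $Z<Y$, without error, at rate at most 4.*

*Proof.* In each round both nodes say whether their variable is below the conditional median of $Y$. They stop when the answers differ. The answer for $Y$ is unbiased and independent of the other, so the mean number of rounds is two. ∎

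### B. The Deficit of a Product Set

Define
$$\phi(z,y)=-2\ln|z-y|-3+4\ln2 .$$
The *deficit* of a bounded product set $C$ of area $m$ is $D(C)=-m\ln m-\int_C\phi$. If product sets $C$ partition a rectangle $\Omega$, the entropy of the partition under the uniform distribution is
$$\log|\Omega|+\frac1{|\Omega|\ln2}\Big(\int_\Omega\phi+\sum_CD(C)\Big).\tag{1}$$

**Lemma 2.** *Let $C=A\times B$ with $|A|=a>0$ and $|B|=c>0$, and put $\chi=|a-c|/(a+c)$. If the gap $g=\operatorname{ess\,inf}A-\operatorname{ess\,sup}B$ is nonnegative, then*
$$D(C)\ge\frac34ac\,\chi^2+2\int_0^a\!\!\int_0^c\ln\Big(1+\frac g{\xi+\eta}\Big)d\eta\,d\xi .$$
*If $A$ and $B$ are intervals of equal length and $g=0$, then $D(C)=0$.*

*Proof.* Put $\xi=|A\cap(-\infty,z)|$ and $\eta=|B\cap(y,\infty)|$. This maps area on $C$ to area on $[0,a]\times[0,c]$, and
$$z-y\ge g+\xi+\eta,\tag{2}$$
with equality for intervals. It therefore suffices to treat intervals with $g=0$.

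The function $f(t)=t^2\ln|t|$ has $f''(t)=2\ln|t|+3$. Hence in this case
$$D(C)=-ac\ln(ac)+f(a+c)-f(a)-f(c)-4ac\ln2=(a+c)K(a,c)-4ac\ln2 .$$
Use the expansion $K(a,c)/(a+c)=\ln2-\sum_{k\ge1}\frac{\chi^{2k}}{2k(2k-1)}$, the sum $\sum_{k\ge1}\frac1{2k(2k-1)}=\ln2$, and $4ac=(a+c)^2(1-\chi^2)$. They give
$$D(C)=(a+c)^2\sum_{k\ge2}\frac{\chi^2-\chi^{2k}}{2k(2k-1)}\ge(4\ln2-2)\,ac\,\chi^2 .$$
The series vanishes when $a=c$, and $4\ln2-2>3/4$. ∎

By symmetry, $D(C)\ge0$ whenever $C$ lies on one side of the line $z=y$. The last display also contains the classical inequality $h(t)\ge4t(1-t)$; see [8].

The mean of $\ln|z-y|$ on the unit square is $-3/2$, and the squares $[1,2]\times[0,1]$ and $[0,2]\times[-2,0]$ have zero deficit. Thus
$$\int_{[0,1]^2}\phi=\int_{[0,2]\times[0,1]}\phi=4\ln2,\qquad\int_{[0,2]\times[-2,1]}\phi=-4\ln2.\tag{3}$$

## III. Lattice Basis and Source Model

### A. Lattice Basis

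Following [1], $\Lambda$ has the reduced basis $\mathbf v_1=(1,0)$, $\mathbf v_2=(\rho\cos\theta,\rho\sin\theta)$, where $\rho\ge1$ and $0<\rho\cos\theta\le1/2$. We omit the rectangular lattices, $\cos\theta=0$, which need no correction. Put
$$\lambda=\rho\cos\theta,\qquad\epsilon=\frac12-\lambda,\qquad\kappa=\frac{\lambda(1-\lambda)}{\rho^2-\lambda^2},\qquad b=\frac{1-\kappa}\kappa .$$
Then $\kappa\le\lambda/(1+\lambda)\le1/3$, and
$$4\lambda(1-\lambda)\,b=4(\rho^2-\lambda)\ge2.\tag{4}$$
For $A_2$ we have $\rho=1$, $\epsilon=0$, $\kappa=1/3$ and $b=2$.

### B. Source Model

After the Babai point is subtracted, the observation $(X_1,X_2)$ is uniform on the rectangle $|x_1|\le1/2$, $|x_2|\le(\rho\sin\theta)/2$. This is Stage II of [1].

We describe the input of node 1 by $x=x_1+1/2\in[0,1]$. We describe the input of node 2 by the sign $s$ of $x_2$ and the height
$$y=\frac1\kappa\Big(\frac{2|x_2|}{\rho\sin\theta}-(1-\kappa)\Big)\in[-b,1].$$
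The variables $X,S,Y$ are independent and uniform. The *folded coordinate* $U=4\min(X,1-X)$ is uniform on $[0,2]$. The *side* of node 1 is the indicator of $X<1/2$.

The nearest lattice point $L$ is $\mathbf 0$ except on four corner triangles, whose vertices are listed in [1]. In our coordinates, triangle $q$ is $\{s=s_q,\ z_q(x)<y\}$, with the following data.

| $q$ | $s_q$ | $z_q(x)$ | $w_q$ | nearest point |
|---|---|---|---|---|
| 1 | $+$ | $2x/\lambda$ | $\lambda/2$ | $\mathbf v_2-\mathbf v_1$ |
| 2 | $-$ | $2(1-x)/\lambda$ | $\lambda/2$ | $\mathbf v_1-\mathbf v_2$ |
| 3 | $+$ | $2(1-x)/(1-\lambda)$ | $(1-\lambda)/2$ | $\mathbf v_2$ |
| 4 | $-$ | $2x/(1-\lambda)$ | $(1-\lambda)/2$ | $-\mathbf v_2$ |

The *sectors* $\{s=s_q,\ z_q(x)<2\}$ partition the Babai cell and have probabilities $w_q$. Let $Q$ be the sector of the input, and let $Z=z_Q(X)$. Then $(Z,Y)$ is uniform on $[0,2]\times[-b,1]$ and independent of $Q$, and $L=\mathbf 0$ exactly when $Z>Y$. In the coordinates $(z,y)$, the part of a cell $C$ in sector $q$ is a product set. We denote it by $C_q$ and its area by $m_q$.

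Let $R(\Lambda,p)$ be the infimum of the rates of protocols with error probability at most $p$. We may assume that the output is always one of the five possible values of $L$. In this notation, the zero-error protocol of [1] has rate
$$h(\kappa)+\kappa\Big(4+\frac{h(\lambda)}2\Big).\tag{5}$$
This increases with $\kappa$ and with $\lambda$, so it is indeed largest for $A_2$.

## IV. Optimizing the First Message

The protocol of [1] first reveals, among other things, whether the input is in the central band $Y\le0$, where $L=\mathbf 0$. This step cannot be improved for any lattice.

The *strip problem* is the problem conditioned on $Y>0$. It depends only on $\lambda$. Let $F(\lambda)$ be the infimum of its zero-error rates.

**Theorem 1.** *For every lattice of Sec. III,*
$$R(\Lambda,0)=h(\kappa)+\kappa F(\lambda).$$

*Proof.* See Appendix A. ∎

## V. Communication Rate at Zero Error

Put $F_0(\lambda)=3+(1+h(\lambda))/4$, and write $\log^+=\max(\log,0)$.

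**Theorem 2.** *For $0<\lambda\le1/2$ and $\epsilon=1/2-\lambda$,*
$$F_0(\lambda)+\epsilon\log^+\frac\lambda{16\epsilon}\ \le\ F(\lambda)\ \le\ \min\Big\{4+\frac{h(\lambda)}4,\ \ \frac72+2\epsilon\log\frac{64}\epsilon\Big\},$$
*where the terms containing $\epsilon$ are read as zero when $\epsilon=0$.*

Since $h(\lambda)\ge1-4\epsilon^2$, we have $7/2-\epsilon^2\le F_0(\lambda)\le7/2$. Thus $F(1/2)=7/2$, and $F(1/2-\epsilon)-F(1/2)=\Theta(\epsilon\log(1/\epsilon))$ as $\epsilon\to0$. The next two subsections prove the theorem.

### A. Description of the Protocols

In the strip problem, $L\ne\mathbf 0$ with probability $1/4$.

In the first protocol node 2 sends $S$, after which node 1 knows $Q$ and $Z$. Node 1 says whether $Z>1$, in which case $L=\mathbf 0$. Otherwise the nodes apply Lemma 1, and if $Z<Y$ node 1 names the sector. The rate is at most $1+1+\frac12\cdot4+\frac14h(\lambda)$.

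The second protocol withholds the side and the sign until they are needed. Each corner triangle has the form $u<(1\pm2\epsilon)y$. Let $[l_k,r_k]$ be the dyadic interval of length $2^{-k}$ that contains $Y$, and consider the condition
$$(1-2\epsilon)\,l_k\le U\le(1+2\epsilon)\,r_k.\tag{6}$$

Node 1 first says whether (6) holds for $k=0$. If it does not, $L=\mathbf 0$. In round $k\ge1$, node 2 sends the $k$th binary digit of $Y$, and node 1 says whether (6) still holds. A failure after the digit 0 means that $U>(1+2\epsilon)Y$, so $L=\mathbf 0$. A failure after the digit 1 means that $U<(1-2\epsilon)Y$, and the nodes identify $L$ by exchanging side and sign.

Since $\mathbb E(l_k+r_k)=1$, condition (6) has probability $(2^{-k}+2\epsilon)/2$. After $n=\lceil\log(1/(2\epsilon))\rceil\le\log(1/\epsilon)$ rounds, this is at most $2\epsilon$. If (6) still holds then, the nodes exchange side and sign and apply Lemma 1, at a cost of at most 6 bits. The rate is at most
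$$1+\sum_{k=0}^{n-1}(2^{-k}+2\epsilon)+2\cdot\frac14+12\epsilon\le\frac72+2\epsilon\log\frac{64}\epsilon .$$
When $\epsilon=0$, the rounds continue until (6) fails, and the rate is at most $7/2$.

### B. The Lower Bound

Take a zero-error protocol of finite rate for the strip problem, and write $H(W)=H(W\mid Q)+I(W;Q)$. By (1) and (3),
$$H(W\mid Q)=3+\frac1{2\ln2}\sum_C\sum_qw_qD(C_q).$$
With $\bar m=\sum_qw_qm_q$,
$$I(W;Q)=\frac1{2\ln2}\sum_C\sum_qw_qm_q\ln\frac{m_q}{\bar m}.$$
A cell with nonzero output lies in one sector. Such cells have nonnegative deficits, and together they contribute $H(Q)/4=(1+h(\lambda))/4$ to $I(W;Q)$. Therefore
$$H(W)\ge F_0(\lambda)+\frac1{2\ln2}\sum_{C:\ \text{output }\mathbf 0}\Delta(C),\tag{7}$$
where
$$\Delta(C)=\sum_qw_q\Big[D(C_q)+m_q\ln\frac{m_q}{\bar m}-m_q+\bar m\Big].$$
Each bracket is nonnegative, so $F\ge F_0$.

To have $\Delta(C)=0$, a cell must consist of four equal squares that all touch the Voronoi boundary. We now show that this is impossible, for positive heights, when $\epsilon>0$. Put $\delta=2\epsilon/\lambda$, so that $z_1=(1+\delta)z_4$ and $z_2=(1+\delta)z_3$.

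Suppose $C$ has output $\mathbf 0$ and $m_1,m_2>0$. Let $\underline z_q$ be the essential infimum of $z$ on $C_q$, let $\bar y_q$ be the essential supremum of $y$ on $C_q$, and put $g_q=\underline z_q-\bar y_q$. Combine an input of node 1 from $C_1$ with an input of node 2 from $C_2$. The resulting point belongs to $C$, so it avoids triangle 4. Hence $\underline z_1\ge(1+\delta)\bar y_2$. In the same way, triangle 3 gives $\underline z_2\ge(1+\delta)\bar y_1$. Adding,
$$g_1+g_2\ge\delta(\bar y_1+\bar y_2).\tag{8}$$
Geometrically, the path of alternating horizontal and vertical chords of the Voronoi cell fails to close after four steps. Such paths were studied, for a different purpose, by John [9].

By (8), a cell must either stay away from the boundary or treat the sectors unequally. The next lemma accounts for both choices.

**Lemma 3.** *Let $\epsilon>0$ and $\psi(z,y)=\delta y/(z-y+4\delta)$. In a zero-error protocol for the strip problem, every cell with output $\mathbf 0$ satisfies*
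$$\Delta(C)\ge\frac\lambda2\sum_{q=1}^2\int_{C_q}(2\psi-11\psi^2).$$

*Proof.* See Appendix B. ∎

For each $q$, the pieces $C_q$ of these cells partition $\{0<y<1,\ y<z<2\}$. On this region,
$$\int2\psi\ge\int_0^12\delta y\ln\frac{2-y}{4\delta}\,dy=\delta\Big(\ln\frac1{4\delta}+4\ln2-\frac52\Big),$$
$$\int11\psi^2\le\int_0^1\frac{11\delta^2y^2}{4\delta}\,dy=\frac{11}{12}\delta .$$
Since $4\ln2-\frac52-\frac{11}{12}>-\ln2$, it follows that
$$\sum_C\Delta(C)\ge\lambda\delta\ln\frac1{8\delta}=2\epsilon\ln\frac\lambda{16\epsilon}.$$
Substitution in (7) completes the proof of Theorem 2. ∎

### C. Comparison with the Hexagonal Lattice

Theorems 1 and 2 give $R(A_2,0)=h(1/3)+7/6=\log3+1/2$.

**Corollary 1.** *Let $\Lambda$ have $\rho=1$ and $\cos\theta=1/2-\epsilon$. If $0<\epsilon\le4\cdot10^{-4}$, then $R(\Lambda,0)>R(A_2,0)$. As $\epsilon\to0$,*
$$\frac13-o(1)\le\frac{R(\Lambda,0)-R(A_2,0)}{\epsilon\log(1/\epsilon)}\le\frac23+o(1).$$

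*Proof.* By Theorem 1, the difference of the rates is
$$h(\kappa)-h(\tfrac13)+\tfrac72(\kappa-\tfrac13)+\kappa\big(F(\lambda)-\tfrac72\big).$$
Here $\kappa=\lambda/(1+\lambda)$, so $1/3-\kappa=2\kappa\epsilon/(3\lambda)$. Everything except the last term is $O(\epsilon)$, and the asymptotic bounds follow from Theorem 2.

By concavity, $h(1/3)-h(\kappa)\le(1/3-\kappa)\log(1/\lambda)$. The difference is therefore at least
$$\kappa\epsilon\Big[\log\frac\lambda{16\epsilon}-\epsilon-\frac2{3\lambda}\Big(\frac72+\log\frac1\lambda\Big)\Big].$$
For $\epsilon\le4\cdot10^{-4}$, the first logarithm exceeds $6.28$ and the subtracted terms total less than $6.01$. ∎

## VI. Error Probability and Communication Rate

Stopping a bit exchange after a fixed number of rounds saves a rate proportional to the resulting error probability. It is much better to let large cells cross the boundary slightly. Moving a threshold by $g$ transfers probability of order $g$ into a larger cell, while it misclassifies only a triangle of area $g^2/2$.

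### A. General Lattices

**Theorem 3.** *For every lattice of Sec. III and $0<p\le\kappa/4$,*
$$2\sqrt{\kappa p}\,\log\frac{1-\kappa}\kappa\ \le\ R(\Lambda,0)-R(\Lambda,p)\ \le\ 4\sqrt p\Big(11+\log\frac1p\Big).$$

*Proof.* By Theorem 1, there are zero-error protocols with rate arbitrarily close to $R(\Lambda,0)$ that first test whether $Y\le0$ and stop if so. Replace this test by $Y\le g$, where $g=2\sqrt{p/\kappa}\le1$. The error probability becomes $\kappa g^2/4=p$.

Let $P$ and $P'$ be the old and new transcript distributions. Probability $\kappa g$ has moved from cells with $P_j\le\kappa$ to the cell with $P_j=1-\kappa$. Hence
$$H(P')\le\sum_jP'_j\log\frac1{P_j}\le H(P)-\kappa g\log\frac{1-\kappa}\kappa .$$
This proves the first inequality.

For the second we use the method of protocol completion from [6], [7]. Take a protocol with error probability at most $p$, and condition on a cell with conditional error probability $v>0$. Put $Z_q=z_q(X)$, and let $Y_q$ equal $Y$ if $S=s_q$ and $Y-1$ otherwise. The four comparisons of $Z_q$ with $Y_q$ determine $L$, and the output predicts each of them with error at most $v$.

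Suppose the prediction is $Z_q>Y_q$; the other case is symmetric. Choose $t$ with $\Pr(Z_q<t)=\sqrt v$. By independence, $\Pr(Y_q>t)\le\sqrt v$. The nodes announce whether these two events occur. If neither does, the prediction is confirmed. Otherwise they apply Lemma 1.

Since $h(t)\le t\log(e/t)$ and the right side increases on $[0,1]$, the four checks cost at most
$$4\Big(2\sqrt v\log\frac e{\sqrt v}+8\sqrt v\Big)\le4\sqrt v\Big(11+\log\frac1v\Big).$$
The last expression is concave and increasing on $[0,1]$. The completed protocol has zero error, so averaging over cells finishes the proof. ∎

### B. The Hexagonal Lattice

The sharp constant requires a bound on the deficit of a product set that crosses the line $z=y$.

**Lemma 4.** *If a bounded product set $C$ has at most a fraction $v\in(0,1]$ of its area on one side of the line $z=y$, then*
$$D(C)\ge-|C|\,\Gamma(v)\ln2,\qquad\text{where }\ \Gamma(v)=\sqrt{32v}+v\log\frac3v .$$

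*Proof.* See Appendix C. ∎

**Theorem 4.** *For $0<p\le1/32$,*
$$-2p\log\frac6p\ \le\ R(A_2,p)-\Big(\log3+\frac12-\sqrt{32p}\Big)\ \le\ \frac43\,p\log\frac1p+14p .$$

*Proof.* Consider a protocol with error probability at most $p$. Apply Lemma 4 to each piece $C_q$, with $v$ its conditional error probability; when $v=0$, use Lemma 2 and $\Gamma(0)=0$. The function $\Gamma$ is concave and increasing on $[0,1]$. Thus (1) and (3), with $\Omega=[0,2]\times[-2,1]$, give
$$H(W\mid Q)\ge\log6-\frac23-\Gamma(p).$$

The event $L\ne\mathbf 0$ has probability $1/12$ and is independent of $Q$, and on this event $L$ determines $Q$. So $I(L;Q)=1/6$. By Fano's inequality for five values,
$$I(W;Q)\ge I(L;Q)-H(L\mid W)\ge\frac16-p\log\frac{12}p .$$
Adding the two estimates proves the lower bound.

For the upper bound put $\tau=\sqrt{2p}$. Since $\lambda=1/2$, node 1 knows $Z=U$. The protocol has three steps.

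1. Node 2 says whether $Y\le2\tau$. If so, the output is $\mathbf 0$.
2. Otherwise node 1 says whether $Z>1-\tau$. If so, the output is $\mathbf 0$.
3. Otherwise the nodes run rounds $k=1,2,\dots$. Let $t$ be the midpoint of the dyadic interval given by the first $k-1$ digits of $Y$. Node 2 says whether $Y<t$, and node 1 replies with one bit.
   - If $Y<t$, node 1 says whether $Z>t-\tau2^{-k}$. If so, the output is $\mathbf 0$.
   - If $Y\ge t$, node 1 says whether $Z<t+\tau2^{-k}$. If so, the nodes exchange side and sign and output the lattice point of that corner.

Appendix D shows that this protocol has the required rate and error probability. ∎

**Remark 1.** Theorems 3 and 4 can be inverted. At rate $R(\Lambda,0)-\gamma$, as $\gamma\to0$, the least error probability is $O(\gamma^2)$ and $\Omega(\gamma^2/\log^2(1/\gamma))$ for each fixed lattice of Sec. III. For $A_2$ it is $(1+o(1))\gamma^2/32$.

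## VII. Numerical Results and Discussion

The table compares the zero-error rate (5) with the bounds of Theorems 1 and 2, in bits, for $\rho=1$.

| $\cos\theta$ | protocol of [1] | upper bound | lower bound |
|---|---|---|---|
| 0.5 ($A_2$) | 2.418 | 2.08496… | 2.08496… |
| 0.4998 | 2.418 | 2.08701 | 2.08504 |
| 0.4 | 2.145 | 2.076 | 1.861 |
| 0.25 | 1.603 | 1.563 | 1.412 |

Two effects compete near $A_2$. Increasing $\theta$ shrinks the corner triangles, which saves a rate of order $\epsilon$. It also breaks the symmetry that lets one exchange of bits serve all four corners. This costs order $\epsilon$ at each of about $\log(1/\epsilon)$ scales, and so dominates for small $\epsilon$.

The excess over $A_2$ that we certify is small, about $8\cdot10^{-5}$ bits in the second row, and we have not located the most expensive lattice. The bound $h(\kappa)+\kappa(4+h(\lambda)/4)$ increases with $\kappa$ and $\lambda$. The third row therefore shows that any lattice more expensive than $A_2$ has $\lambda>0.4$.

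The effect of allowing errors is larger. At $p=10^{-4}$, Theorem 4 gives $2.025\le R(A_2,p)\le2.032$, a saving of more than $0.05$ bits.

## VIII. Summary and Conclusions

We have bounded the cost of refining the Babai point in two dimensions, over all deterministic interactive protocols for a single uniform observation. The optimal zero-error rate has a cusp at the hexagonal lattice, and some nearby lattices cost strictly more. Just below the zero-error rate, the error probability vanishes with exponent two for every non-rectangular lattice, and with leading constant $1/32$ for the hexagonal lattice.

Two gaps remain. Our bounds on the coefficient of the cusp differ by a factor of two, and for lattices other than $A_2$ the bounds on the saving differ by a logarithmic factor. Coding over blocks of observations is not covered by our converses.

## Appendix A: Proof of Theorem 1

Let $J$ be the indicator of $Y>0$. Sending $J$ and then solving the strip problem gives the upper bound.

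Conversely, take a zero-error protocol of finite rate. Then
$$H(W)=h(\kappa)+\kappa H(W\mid J=1)+(1-\kappa)H(W\mid J=0)-H(J\mid W).$$
Since $H(W\mid J=1)\ge F(\lambda)$, it suffices to show that $(1-\kappa)H(W\mid J=0)\ge H(J\mid W)$.

For a cell, let $A$ be its set of values of $x$, and let $B_s$ be its set of heights with sign $s$. Put
$$\alpha=2|A|,\quad\beta_0=\frac12\sum_s|B_s\cap[-b,0]|,\quad\beta_\pm=|B_\pm\cap(0,1]|,\quad\beta=\frac{\beta_++\beta_-}2 .$$
The parts of the cell with $J=0$ and $J=1$ have probabilities $\kappa\alpha\beta_0/2$ and $\kappa\alpha\beta/2$. The required inequality becomes
$$\sum\alpha\beta_0\ln\frac{2b}{\alpha\beta_0}\ge\sum\alpha K(\beta_0,\beta).\tag{9}$$
Only cells with $\beta_0>0$ contribute, and they have output $\mathbf 0$.

Such a cell avoids triangles 1 and 4, so $x\ge\lambda\beta_+/2$ and $x\ge(1-\lambda)\beta_-/2$ on $A$. These imply $x\ge\lambda(1-\lambda)\beta$. Triangles 2 and 3 give the same bound for $1-x$. By (4), the folded coordinate satisfies $u\ge t:=2\beta/b$ on $A$. Since $U$ is uniform on $[0,2]$,
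$$\int_A\Big(1+\ln\frac{u(x)}2\Big)\,2\,dx\ge\int_t^{t+\alpha}\Big(1+\ln\frac u2\Big)du=K(\alpha,t)+\alpha\ln\frac\alpha2 .$$

Multiply by $\beta_0$ and sum over cells. The cells partition the band, so the left sides add to $b\int_0^2(1+\ln(u/2))\,du=0$. Thus
$$\sum\alpha\beta_0\ln\frac2\alpha\ge\sum\beta_0K(\alpha,t).$$
Inequality (9) now follows if each cell satisfies
$$\beta_0K(\alpha,t)+\alpha\beta_0\ln\frac b{\beta_0}-\alpha K(\beta_0,\beta)\ge0 .$$
The terms in $\beta_0\ln\beta_0$ cancel, so the left side is concave in $\beta_0\in[0,b]$. It vanishes at $\beta_0=0$. At $\beta_0=b$ it equals $K(\alpha b,2\beta)-K(\alpha b,\alpha\beta)$, which is nonnegative because $\alpha\le2$. ∎

## Appendix B: Proof of Lemma 3

The inequality $\ln t\le t-1$, at $t=\sqrt{\bar m/m}$, gives $m\ln(m/\bar m)-m+\bar m\ge(\sqrt m-\sqrt{\bar m})^2$. Discarding sectors 3 and 4, we obtain
$$\frac2\lambda\Delta(C)\ge D(C_1)+D(C_2)+\frac12(\sqrt{m_1}-\sqrt{m_2})^2.\tag{10}$$

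For $q=1,2$, let $a_q,c_q,\chi_q$ be the parameters of $C_q$ in Lemma 2. Define
$$M_q=\int_0^{a_q}\!\!\int_0^{c_q}\frac{d\eta\,d\xi}{\xi+\eta+4\delta},\qquad N_q=\int_{C_q}\psi,\qquad\hat g_q=\min(g_q,2\delta).$$
If $m_q=0$, set these quantities, $\chi_q$ and $\bar y_q$ to zero. By (2), $N_q\le\delta\bar y_qM_q$. Also $\ln(1+g_q/t)\ge\hat g_q/(t+4\delta)$ for $t>0$, so Lemma 2 gives
$$D(C_q)\ge\frac34m_q\chi_q^2+2\hat g_qM_q.\tag{11}$$

The lemma is trivial if $m_1=m_2=0$. By symmetry, assume $M_1\ge M_2$ and $M_1>0$, and put $\omega=1-M_2/M_1$.

*The gap terms.* If $m_2>0$, then (8) remains true with $\hat g_q$ in place of $g_q$, because its right side is at most $2\delta$. Therefore
$$\hat g_1M_1+\hat g_2M_2\ge\delta(\bar y_1+\bar y_2)M_2\ge(1-\omega)N_1+N_2.\tag{12}$$
If $m_2=0$, the last two expressions vanish, so (12) still holds.

*The shape terms.* Put
$$P=\frac34(m_1\chi_1^2+m_2\chi_2^2)+\frac12(\sqrt{m_1}-\sqrt{m_2})^2 .$$
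We claim that
$$m_1\omega^2\le11P.\tag{13}$$
If $m_2=0$, this follows from $P\ge m_1/2$. Suppose $m_2>0$.

Both $M_q$ and $\chi_q$ are symmetric in the two side lengths. We may thus write $a_q=\sqrt{m_q}\,e^{t_q}$ and $c_q=\sqrt{m_q}\,e^{-t_q}$ with $t_q\ge0$. Then $\chi_q=\tanh t_q\ge1-e^{-t_q}$.

The integral defining $M_q$ increases with either side length, while its ratio to that length decreases. With $r=\min(1,\sqrt{m_2/m_1})$, it follows that
$$\frac{M_2}{M_1}\ge\min\Big(1,\frac{a_2}{a_1}\Big)\min\Big(1,\frac{c_2}{c_1}\Big)\ge r^2e^{-t_1-t_2}\ge r^2(1-\chi_1)(1-\chi_2).$$
Hence $\omega\le2(1-r)+\chi_1+r\chi_2$, and so
$$\sqrt{m_1}\,\omega\le2\,|\sqrt{m_1}-\sqrt{m_2}|+\sqrt{m_1}\,\chi_1+\sqrt{m_2}\,\chi_2 .$$
The Cauchy–Schwarz inequality gives $m_1\omega^2\le(8+\frac43+\frac43)P$, which proves (13).

Combining (10)–(13) and minimizing over $\omega$,
$$\frac2\lambda\Delta(C)\ge2N_1+2N_2-2\omega N_1+\frac{m_1\omega^2}{11}\ge2N_1+2N_2-\frac{11N_1^2}{m_1}.$$
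Finally, $N_1^2/m_1\le\int_{C_1}\psi^2$, again by Cauchy–Schwarz. ∎

## Appendix C: Proof of Lemma 4

The ratio $D(C)/|C|$ is unchanged by dilation, so assume that $C=A\times B$ has area one. Let $(Z,Y)$ be uniform on $C$. By symmetry and the monotonicity of $\Gamma$, we may take $v=\Pr(Z<Y)\le1/2$. The case $v=0$ is Lemma 2.

The distribution function $G$ of $Z-Y$ has the continuous density $G'(t)=|A\cap(B+t)|$. The pairs $(z,y)$ for which both $z$ and $y+t$ lie in $A\cap(B+t)$ form a subset of $C$ of area $G'(t)^2$. Half of this subset has $z-y<t$, and half has $z-y>t$. Consequently,
$$G'(t)\le\sqrt{2\min\{G(t),1-G(t)\}}.$$

Let $\Sigma$ be the sum of two independent uniform variables on $[0,1]$, and let $T$ be its quantile function. Then $T'(u)=1/\sqrt{2\min(u,1-u)}$. The continuous function $T\circ G$ has derivative at most one where $0<G<1$ and is constant on either side of that interval. It is therefore 1-Lipschitz.

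The variable $T(G(Z-Y))$ is distributed as $\Sigma$, and $T(G(0))=g:=\sqrt{2v}\le1$. Hence $\mathbb E\ln|Z-Y|\ge\mathbb E\ln|\Sigma-g|$. With $f(t)=t^2\ln|t|$, this gives
$$-D(C)\le\Phi(g):=4\ln2-f(2-g)+2f(1-g)-f(g).$$

We have $\Phi(0)=0$ and $\Phi'(0)=4\ln2$. For $0<g<1$,
$$\Phi''(g)=2\ln\frac{(1-g)^2}{g(2-g)}\le-2\ln(2g).$$
Integrating twice,
$$\Phi(g)\le4g\ln2-g^2\ln(2g)+\frac32g^2=\sqrt{32v}\,\ln2+v\ln\frac{e^3}{8v}.$$
The lemma follows because $e^3/8<3$. ∎

## Appendix D: Calculation Details for Theorem 4

All areas are measured in $[0,2]\times[-2,1]$, which has area 6.

*Error probability.* Step 1 errs on a triangle of area $2\tau^2$, and step 2 on area at most $\tau^2/2$. Round $k$ errs within $2^k$ triangles, each of area $\tau^24^{-k}/2$. The total area is at most $3\tau^2$, so the error probability is at most $\tau^2/2=p$.

*Rate.* Step 1 costs $h((1-2\tau)/3)\le h(1/3)-2\tau/3$, since $h$ is concave and $h'(1/3)=1$. Step 2 costs at most $(1-2\tau)/3$. The output is nonzero with probability at most $1/12+p$, so the side and sign cost at most $1/6+2p$.

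It remains to count the rounds. Let $\mathcal E_0=(1-\tau,1]$. For $j\ge1$, let $\mathcal E_j$ be the set of points of $[0,1]$ within $\tau2^{-j}$ of an odd multiple of $2^{-j}$. Each of these sets has measure $\tau$. The protocol enters round $k+1$ exactly when:

- $Z$ and $Y$ lie in the same dyadic subinterval of $[0,1]$ of length $2^{-k}$;
- $Z\notin\mathcal E_0\cup\dots\cup\mathcal E_k$;
- $Y>2\tau$.

Let $u_k$ be the area of this event, so that $u_k\le2^{-k}$. Let $n$ be the largest integer with $2^{-n}\ge2\tau$. The sets $\mathcal E_0,\dots,\mathcal E_n$ are disjoint, since their centers are at least $2\tau$ apart and their radii are at most $\tau$.

For $k\le n$, the first two conditions therefore define a set of area $2^{-k}(1-(k+1)\tau)$. The third removes from it the rectangle $[0,2^{-k}(1-\tau)]\times[0,2\tau]$. Thus
$$u_k=2^{-k}\big(1-(k+3)\tau+2\tau^2\big),\qquad k\le n .$$
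Now $\sum_{k=0}^n(k+3)2^{-k}=8-(n+5)2^{-n}$ and $2^{-n}<4\tau$. Each round uses two bits, so the rounds cost at most
$$\frac13\sum_{k\ge0}u_k\le\frac13\big(2-8\tau+4\tau^2(n+6)\big).$$

Adding the four contributions, the rate is at most
$$h(\tfrac13)+\frac76-4\tau+\frac{8p}3(n+6)+2p .$$
Substituting $4\tau=\sqrt{32p}$ and $n\le\frac12\log(1/(8p))$ gives the upper bound of Theorem 4. ∎
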